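# An Elementary Proof of the Signal-Dependent Recovery Bound for Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Zhang and Yu bounded from below the probability that orthogonal matching pursuit (OMP) recovers a $K$-sparse signal from $m$ Gaussian measurements in $K$ iterations. Their bound depends on the $\ell_1/\ell_2$ ratios of the subvectors of the signal. Its proof invokes the Davidson–Szarek estimate for the smallest singular value of a Gaussian matrix, and Šidák's inequality. We give a short, self-contained proof that invokes neither. Singular values are replaced by the Laplace transform of a chi-square variable, summed over subsets of the support. The dependence between iterations is handled by a one-dimensional induction. The proof covers the whole parameter range of the original theorem, and it improves the factor $1-e^{-\epsilon^2m/2}$ in that theorem to $1-e^{-\epsilon^2m-2\epsilon\sqrt{Km}}$.

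## I. Introduction

Let $x\in\mathbb R^n$ be a fixed signal with at most $K$ nonzero entries, where $1\le K\le n$. We wish to recover it from
$$y=Ax, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries. Orthogonal matching pursuit (OMP) [2] does so by selecting one column of $A$ at a time.

> **Algorithm 1 (OMP).** Set $\mathcal S_0=\emptyset$ and $r^0=y$. For $k=0,\dots,K-1$:
>
> 1. Choose an index $i$ that maximizes $|\langle r^k,A_i\rangle|$, and set $\mathcal S_{k+1}=\mathcal S_k\cup\{i\}$. Ties are resolved by any fixed rule applied to the set of maximizers.
> 2. Let $r^{k+1}$ be the component of $y$ orthogonal to the columns indexed by $\mathcal S_{k+1}$.
>
> Return the least-squares solution of (1) supported in $\mathcal S_K$.

Tropp and Gilbert [3] gave a lower bound on the success probability of OMP in this model, which shows that about $4K\ln n$ measurements suffice. Fletcher and Rangan [4] lowered the asymptotic constant from $4$ to $2$.

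Wen, Zhang and Yu [1] proved a finite-sample bound, announced in [5], that improves when the nonzero entries of $x$ differ in size. Let $\Omega$ be the support of $x$. Their hypothesis is
$$\|x_{\mathcal S}\|_1^2\le\phi(|\mathcal S|)\,\|x_{\mathcal S}\|_2^2\qquad\text{for all nonempty }\mathcal S\subseteq\Omega, \tag{2}$$
where $\phi$ is nondecreasing and $0<\phi(t)\le t$.

The proof in [1] is the only one we know of, and it rests on two general theorems.

- The first is the Davidson–Szarek bound [6] on the smallest singular value of $A_\Omega$. That bound is derived from Gordon's min–max comparison theorem and Gaussian concentration. Singular value estimates also underlie [3], [4] and the recent analysis [8].
- The second is Šidák's inequality [7] for arbitrary Gaussian vectors, which was derived from Anderson's theorem on symmetric convex sets.

This paper shows that the result needs none of this theory. Its contributions are as follows.

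1. We bound the possible residuals of OMP directly, without singular values (Lemma 1). A singular value bound controls every linear combination of the support columns. For a fixed signal, however, correct selections can produce at most $2^K$ residuals, and the squared length of each is a scaled chi-square variable.
2. We obtain a complete proof of the main theorem of [1], with a better first factor (Theorem 1). Beyond calculus and basic properties of Gaussian vectors, it uses only the inequalities of Markov and Jensen.
3. We deduce the measurement bound of [1] under a weaker condition on $m$ (Theorem 2).

Several ingredients come from earlier work. Running OMP on the support columns alone, in order to gain independence, is due to Tropp and Gilbert [3]. The use of (2) to bound the largest correct correlation is from [1], [13]. Fletcher and Rangan [4] observed that the correlations of a wrong column with the residuals are samples of a Brownian motion. Chi-square estimates combined with a union bound over subsets are familiar from the analysis of exhaustive-search decoders [9]. Our random thinning of a subset is in the spirit of Clarkson and Shor [10]. To our knowledge, Lemma 1 and its use in place of a singular value bound are new.

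Section II states the theorems, Section III proves them, and Section IV concludes. The two lemmas are proved in the appendices.

*Notation:* $A_i$ is the $i$-th column of $A$. For an index set $\mathcal S$, we write $A_{\mathcal S}$ and $x_{\mathcal S}$ for the corresponding columns of $A$ and entries of $x$. For $a>0$, put
$$q(a)=\sqrt{\frac2\pi}\,\frac{e^{-a^2/2}}{a}.$$
If $g\sim\mathcal N(0,1)$, then
$$\mathbb P(|g|\ge a)\le\sqrt{\frac2\pi}\int_a^\infty\frac ta\,e^{-t^2/2}\,dt=q(a). \tag{3}$$

## II. Main Results

### A. Probability of exact recovery

Let $\mathbb S$ be the event that Algorithm 1 returns $x$.

**Theorem 1.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries, and let $x$ be a $K$-sparse signal satisfying (2). For*
$$\epsilon\in\mathcal I=\left(0,\ 1-\sqrt{\frac Km}-\sqrt{\frac{2\phi(K)}{m\pi}}\,\right],$$
*put $\eta=1-\sqrt{K/m}-\epsilon$ and $a_k=\eta\sqrt{m/\phi(k)}$. Then*
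$$\mathbb P(\mathbb S)\ge\left(1-e^{-\epsilon^2m-2\epsilon\sqrt{Km}}\right)\prod_{k=1}^K\bigl(1-q(a_k)\bigr)^{n-K}. \tag{4}$$
*In particular,*
$$\mathbb P(\mathbb S)\ge\sup_{\epsilon\in\mathcal I}\left(1-e^{-\frac{\epsilon^2m}{2}}\right)\prod_{k=1}^K\left(1-\frac{e^{-\frac{\eta^2m}{2\phi(k)}}}{\sqrt{\frac{\pi m}{2\phi(k)}}\,\eta}\right)^{n-K}. \tag{5}$$

*Proof:* See Section III-B.

Inequality (5) is exactly [1, Theorem 1]. Its consequences in [1] for general, strongly decaying and Gaussian sparse signals therefore follow unchanged.

**Remark 1.** The two proofs compare as follows.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Show that the residuals are long | Singular values of projected submatrices [12], then the Davidson–Szarek bound | Chi-square Laplace transform and the binomial theorem, with Jensen's and Markov's inequalities |
| Multiply probabilities over the iterations | Šidák's inequality for arbitrary covariance | Induction along a one-dimensional random walk |

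The results in the middle column are quoted in [1]. The arguments in the right column are given here in full.

### B. Number of measurements

**Theorem 2.** *Let $A$ and $x$ be as in Theorem 1, with $K,n\ge2$. For $\delta\in(0,1)$, put $L=\ln(n/\delta)$ and*
$$\beta=\max\left\{1,\ \log_n\frac{(n-K)\sum_{k=1}^K\phi(k)}{\phi(K)\sqrt L}\right\}.$$
*If*
$$\sqrt m\ge\sqrt{2\beta\phi(K)L}+\sqrt{K+L}, \tag{6}$$
*then*
$$\mathbb P(\mathbb S)\ge1-\frac\delta n-\frac{\delta^\beta}{\sqrt{\pi\beta}}.$$

*Proof:* See Section III-C.

**Remark 2.** Theorem 2 of [1] has the same conclusion. Its hypothesis is (6) with the larger quantity $\sqrt K+\sqrt{2L}$ in place of $\sqrt{K+L}$.

## III. Proofs

### A. Useful lemmas

The first lemma says that, with high probability, every residual is long compared with the part of the signal not yet selected.

**Lemma 1.** *Let $B\in\mathbb R^{m\times K}$ have independent $\mathcal N(0,1)$ entries, and fix $z\in\mathbb R^K$. For $T\subseteq\{1,\dots,K\}$, let $d(T)$ be the distance from $Bz$ to $\operatorname{span}\{B_i:i\notin T\}$. If $\sqrt m=s+b$ with $s\ge1/2$ and $b\ge\sqrt K$, then*
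$$\mathbb P\bigl(d(T)<s\|z_T\|_2\text{ for some }T\bigr)\le e^{K-b^2}.$$

*Proof:* See Appendix A.

The second lemma is a special case of Šidák's inequality, so its statement is not new. Independence of the increments makes its proof one-dimensional.

**Lemma 2.** *Let $\xi_1,\dots,\xi_\ell$ be independent centered Gaussian variables, and let $W_j=\xi_1+\dots+\xi_j$. For all $t_1,\dots,t_\ell>0$,*
$$\mathbb P\bigl(|W_j|<t_j\text{ for all }j\bigr)\ge\prod_{j=1}^\ell\mathbb P(|W_j|<t_j).$$

*Proof:* See Appendix B.

### B. Proof of Theorem 1

The case $x=0$ is trivial, so let $x\ne0$. Applying (2) to a singleton gives $\phi(K)\ge\phi(1)\ge1$. Fix $\epsilon\in\mathcal I$ and put
$$s=\eta\sqrt m,\qquad b=\sqrt K+\epsilon\sqrt m.$$
Then $s+b=\sqrt m$ and $s\ge\sqrt{2\phi(K)/\pi}>1/2$. Also $a_k=s/\sqrt{\phi(k)}\ge\sqrt{2/\pi}$, so $q(a_k)<1$ for $1\le k\le K$.

Multiplying $A$ and $y$ by $\sqrt m$ does not change the output of OMP, so we take the entries of $A$ to be $\mathcal N(0,1)$. Since $m>K$, almost surely any $K$ columns of $A$ are linearly independent. Fix a set $\Lambda\supseteq\Omega$ of exactly $K$ indices.

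*The columns in $\Lambda$.* Run OMP with its choices restricted to $\Lambda$, and stop when the residual vanishes. In this proof, $\mathcal S_k$ and $r^k$ refer to this restricted run, which depends only on $A_\Lambda$. Put $T_k=\Lambda\setminus\mathcal S_k$. Since $r^k$ is the component of $y$ orthogonal to the columns in $\mathcal S_k$,
$$\|r^k\|_2^2=\langle r^k,y\rangle=\sum_{i\in T_k}x_i\langle r^k,A_i\rangle\le\|x_{T_k}\|_1\max_{i\in\Lambda}|\langle r^k,A_i\rangle|. \tag{7}$$
While $r^k\neq0$, the maximum is therefore positive and a new index is selected. So the run stops at some $\ell\le K$ with $r^\ell=0$, and $|T_k|=K-k$ for $k\le\ell$.

Let $E$ be the event that $\|r^k\|_2\ge s\|x_{T_k}\|_2$ for all $k<\ell$. Apply Lemma 1 with $B=A_\Lambda$ and $z=x_\Lambda$. Since $\|r^k\|_2=d(T_k)$,
$$\mathbb P(E)\ge1-e^{K-b^2}=1-e^{-\epsilon^2m-2\epsilon\sqrt{Km}}. \tag{8}$$
For $k<\ell$, inequality (2) for the set $T_k\cap\Omega$ and the monotonicity of $\phi$ give $\|x_{T_k}\|_1\le\sqrt{\phi(K-k)}\,\|x_{T_k}\|_2$. Hence, on $E$, (7) yields
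$$\max_{i\in\Lambda}|\langle r^k,A_i\rangle|\ge a_{K-k}\|r^k\|_2\qquad(0\le k<\ell). \tag{9}$$

*The columns outside $\Lambda$.* Let $F$ be the event that every $j\notin\Lambda$ satisfies
$$|\langle r^k,A_j\rangle|<a_{K-k}\|r^k\|_2\qquad(0\le k<\ell). \tag{10}$$
Condition on $A_\Lambda$. This fixes $\ell$ and the residuals, while the other $n-K$ columns remain independent standard Gaussian vectors.

The difference $r^k-r^{k+1}$ lies in the span of the columns in $\mathcal S_{k+1}$ and is orthogonal to those in $\mathcal S_k$. These differences are therefore mutually orthogonal. Since $r^\ell=0$, for each $j\notin\Lambda$ the variables
$$\langle r^{\ell-1},A_j\rangle,\ \langle r^{\ell-2},A_j\rangle,\ \dots,\ \langle r^0,A_j\rangle$$
are the partial sums of independent centered Gaussian variables. Moreover, $\langle r^k,A_j\rangle$ has variance $\|r^k\|_2^2$. Lemma 2 and (3) give
$$\mathbb P(F\mid A_\Lambda)\ge\prod_{k=0}^{\ell-1}\bigl(1-q(a_{K-k})\bigr)^{n-K}\ge\prod_{k=1}^K\bigl(1-q(a_k)\bigr)^{n-K}. \tag{11}$$

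*Recovery.* On $E\cap F$, inequalities (9) and (10) show by induction that Algorithm 1 makes the same first $\ell$ choices as the restricted run. Since $r^\ell=0$ and the columns of $A_\Lambda$ are linearly independent, $\Omega\subseteq\mathcal S_\ell$. The final set selected by Algorithm 1 thus contains $\Omega$ and has at most $K$ elements, so the least-squares solution on it is $x$.

Hence $\mathbb P(\mathbb S)\ge\mathbb P(E\cap F)$. As $E$ depends only on $A_\Lambda$, (8) and (11) give (4). Inequality (5) follows because $\epsilon^2m+2\epsilon\sqrt{Km}\ge\epsilon^2m/2$. ∎

### C. Proof of Theorem 2

We follow the computation in [1], starting from (4). Choose $\epsilon$ so that $a_K=\sqrt{2\beta L}$. By (6),
$$\sqrt K+\epsilon\sqrt m=\sqrt m-\sqrt{2\beta\phi(K)L}\ge\sqrt{K+L}.$$
So $\epsilon>0$, and the first factor in (4) is at least $1-e^{-L}=1-\delta/n$. Also $a_K>\sqrt{2\ln2}>1>\sqrt{2/\pi}$, so $\epsilon\in\mathcal I$.

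The function $a^2q(a)$ decreases for $a\ge1$, and $a_k\ge a_K$. Therefore
$$q(a_k)\le\frac{\phi(k)}{\phi(K)}\,q(a_K)=\frac{\phi(k)}{\phi(K)}\cdot\frac{(\delta/n)^\beta}{\sqrt{\pi\beta L}}.$$
By the definition of $\beta$, this gives $(n-K)\sum_kq(a_k)\le\delta^\beta/\sqrt{\pi\beta}$. The theorem now follows from (4) and the inequality $\prod_i(1-t_i)\ge1-\sum_it_i$ for $t_i\in[0,1]$. ∎

## IV. Conclusion and Future Work

The recovery bound of Wen, Zhang and Yu follows from two elementary properties of least-squares residuals. For a fixed set of selected columns, the squared residual length is a scaled chi-square variable. Along a run of OMP, the residuals have orthogonal increments. Using these properties directly removes the random matrix theory and the multivariate correlation inequality from the proof, and it sharpens the bound.

Lemma 1 still pays for every subset of the support, although OMP visits only one chain of subsets. It would be interesting to know how much can be gained by counting only the chains that are likely to occur.

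## Appendix A: Proof of Lemma 1

We use two properties of $d$.

- If $U\subseteq T$, then $d(U)\le d(T)$, because $d(U)$ is the distance to a larger subspace.
- If $z_U\ne0$, then $d(U)^2/\|z_U\|_2^2$ is chi-square with $m-K+|U|$ degrees of freedom. Indeed, $d(U)$ is the distance from $B_Uz_U\sim\mathcal N(0,\|z_U\|_2^2I)$ to the span of the other columns. That span is independent of $B_U$ and almost surely has dimension $K-|U|$.

Let $u$ be the largest number in $(0,2]$ with $ue^u\le b/s$, and put
$$v=\frac{us}{b},\qquad p=ve^u,\qquad c=\frac{e^{2u}-1}{2}.$$
Then $0<p\le1$, and either $p=1$ or $u=2$. We apply Markov's inequality to
$$Z=\sum_{U:\,z_U\ne0}p^{|U|}\exp\left(-c\,\frac{d(U)^2}{\|z_U\|_2^2}\right).$$

*Step 1: The mean of $Z$.* We have $\mathbb E\,e^{-c\chi^2_\nu}=(1+2c)^{-\nu/2}=e^{-u\nu}$. By the binomial theorem,
$$\mathbb EZ\le\sum_Up^{|U|}e^{-u(m-K+|U|)}=e^{-u(m-K)}(1+v)^K\le e^{(u+v)K-um}. \tag{12}$$

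*Step 2: If $d(T)<s\|z_T\|_2$ for some $T$, then $Z\ge e^{-cs^2/p}$.* When $p=1$, the term $U=T$ already shows this.

Otherwise $u=2$, so $cs^2\ge(e^4-1)/8>2$. Put $f(t)=e^{-cs^2/t}$ and $f(0)=0$. This function is convex on $[0,1]$, because $f''(t)=cs^2(cs^2-2t)\,t^{-4}f(t)$.

With $B$ and $T$ fixed, form a random subset $U\subseteq T$ by keeping each element independently with probability $p$. Then $X=\|z_U\|_2^2/\|z_T\|_2^2$ lies in $[0,1]$ and has mean $p$. Each particular set $U$ occurs with probability at most $p^{|U|}$. If $z_U\ne0$, then $d(U)\le d(T)$ gives $d(U)^2/\|z_U\|_2^2\le s^2/X$. By Jensen's inequality,
$$Z\ge\mathbb E_Uf(X)\ge f(p)=e^{-cs^2/p}.$$

*Step 3: The exponent.* By (12), Step 2 and Markov's inequality, the probability in the lemma is at most $e^{\Phi}$, where
$$\Phi=\frac{cs^2}{p}+(u+v)K-um=sb\,\frac{\sinh u}{u}+(u+v)(K-b^2-sb). \tag{13}$$
Here we used $c/p=(\sinh u)/v$ and $um=u(s+b)^2=(u+v)\,b\,(s+b)$. Next,
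$$1\le\frac{\sinh u}{u}\le1+\frac{u^2}{4}=u+\Bigl(1-\frac u2\Bigr)^2\le u+v. \tag{14}$$
The second inequality holds because $(\sinh u-u)/u^3=\frac1{3!}+\frac{u^2}{5!}+\cdots$ is increasing and is less than $1/4$ at $u=2$. The last inequality is clear if $u=2$. If $u<2$, then $p=1$, so $v=e^{-u}\ge(1-u/2)^2$.

Since $K-b^2\le0$, (13) and (14) give $\Phi\le(u+v)(K-b^2)\le K-b^2$. ∎

In the proof of Theorem 1, we have $p=1$ whenever $\eta\ge1/(1+2e^2)\approx0.063$. The argument above is then an ordinary Chernoff bound and union bound. The random thinning serves only to cover smaller values of $\eta$.

## Appendix B: Proof of Lemma 2

Call $f:\mathbb R\to[0,1]$ *bell-shaped* if $f(w)$ is a nonincreasing function of $|w|$. Products of bell-shaped functions are bell-shaped. We use two classical facts. The first is a case of a theorem of Wintner [11], and the second is Chebyshev's association inequality.

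(a) *If $f$ is bell-shaped and $\xi$ is a centered Gaussian variable, then $h(w)=\mathbb Ef(w+\xi)$ is bell-shaped.*

This is trivial if $\xi=0$, so let $\xi$ have density $\psi$. Since $f=\int_0^1\mathbf 1\{f>\tau\}\,d\tau$, it suffices to treat the indicator of an interval $(-t,t)$. In that case $h$ is even, and $h'(w)=\psi(t+w)-\psi(t-w)\le0$ for $w\ge0$.

(b) *If $f$ and $h$ are bell-shaped, then $\mathbb E[f(W)h(W)]\ge\mathbb Ef(W)\,\mathbb Eh(W)$ for every real random variable $W$.*

Indeed, if $W'$ is an independent copy of $W$, then $(f(W)-f(W'))(h(W)-h(W'))\ge0$. Taking expectations gives the claim.

We now show by induction on $\ell$ that, for all bell-shaped $f_1,\dots,f_\ell$,
$$\mathbb E\prod_{j=1}^\ell f_j(W_j)\ge\prod_{j=1}^\ell\mathbb Ef_j(W_j).$$
The case $\ell=1$ is trivial. For $\ell\ge2$, put $h(w)=\mathbb Ef_\ell(w+\xi_\ell)$. By (a), both $h$ and $f_{\ell-1}h$ are bell-shaped. Integrating out $\xi_\ell$ and applying the induction hypothesis gives
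$$\mathbb E\prod_{j=1}^\ell f_j(W_j)=\mathbb E\Bigl[(f_{\ell-1}h)(W_{\ell-1})\prod_{j=1}^{\ell-2}f_j(W_j)\Bigr]\ge\mathbb E\bigl[(f_{\ell-1}h)(W_{\ell-1})\bigr]\prod_{j=1}^{\ell-2}\mathbb Ef_j(W_j).$$
Fact (b) and the identity $\mathbb Eh(W_{\ell-1})=\mathbb Ef_\ell(W_\ell)$ complete the induction. Taking $f_j$ to be the indicator of $(-t_j,t_j)$ proves the lemma. ∎
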